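\documentclass[11pt,twoside]{article}
\usepackage[hmargin=0.8in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newcommand{\dt}{\Delta t}
\newcommand{\s}[1]{^{[#1]}}
\newcommand{\In}{_{\rm in}}
\newcommand{\Out}{_{\rm out}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\tp}{\widetilde\varphi}

\title{Mesh-Uniform Boundary Stabilization of a Central-Upwind Scheme\\ for Nonlinear Hyperbolic Systems with Small Smooth Data}
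\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a fully discrete second-order central-upwind scheme preserves the boundary stabilization of one-dimensional nonlinear strictly hyperbolic systems of conservation laws with nonzero characteristic speeds. The scheme uses the minmod limiter in local characteristic variables, a characteristic boundary closure, and the third-order strong stability preserving Runge-Kutta method. The feedback $G$ has to satisfy only the condition $\rho_2(G'(0))<1$ of the continuous $H^2$ theory. We assume compatible initial data that are small in $H^2$, a sufficiently small CFL number, and a sufficiently fine mesh. The thresholds for the data and the CFL number depend neither on the mesh nor on time. We then obtain, for all times, a discrete Lipschitz bound, exponential decay of a discrete Lyapunov function, and convergence of order $1/2$ in a discrete $H^1$-norm. Every decay rate below the Lyapunov rate of the linearized problem is attained if the thresholds are reduced accordingly. The results extend to random initial data. For linear $2\times2$ systems and small CFL numbers, we also prove $L^2$ decay for arbitrary data and a class of limited boundary closures.
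\end{abstract}

\section{Introduction}
A hyperbolic system on an interval can be driven to an equilibrium by feeding the outgoing waves back through the boundary. For general nonlinear systems, the basic result is due to Coron, Bastin, and d'Andr\'ea-Novel \cite{CBN}. If the linearized feedback matrix $K$ is a Euclidean contraction after a diagonal scaling, which is written $\rho_2(K)<1$, then the equilibrium is exponentially stable in $H^2$. For at most five equations, this condition is also necessary for a stability of the linearized problem that is robust under changes of the speeds. It does not imply stability in $C^1$ \cite{CN}, so it is beyond the reach of maximum principles. We refer to \cite{BC} for the theory and its applications.

Whether numerical schemes inherit this behavior has been studied with discrete Lyapunov functions since the work of Banda and Herty \cite{BH}. Chu, Herty, and Kurganov \cite{CHK} extended that approach to random data. Their nonlinear theorems concern the first-order upwind scheme for diagonal systems on a finite time interval. The admissible data shrink as the interval grows, and a bound on the discrete derivative at the boundary is assumed at every time level. They also observed that the second-order central-upwind (CU) scheme \cite{KNP} reproduces the predicted decay more closely. They left its analysis open, even for the linearized Saint-Venant system. For limited schemes, the closest result we know is that of Dus \cite{Dus}, who proved exponential $BV$ stability for scalar laws with positive speeds that interact only through the boundary. A high-order computational approach to semilinear systems is given in \cite{GNSV}.

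The main obstacle is the limiter. Strang's convergence argument for nonlinear systems \cite{Strang} requires a scheme that depends smoothly on the unknowns, which minmod does not. Relative entropy estimates are available for entropy-stable two-point fluxes \cite{CMS,BLY} and, conditionally on a $BV$ bound, for limited schemes \cite{Leotta}. For linear advection, Konyagin, Popov, and Trifonov \cite{KPT} proved that a class of one-step minmod-type schemes does not increase the $\ell^2$-norm of the jumps. An $L^2$ error bound of order $5/8$ for monotone data followed in \cite{PT}.

In this paper, we prove a discrete counterpart of the theorem of \cite{CBN} for the CU scheme with characteristic minmod limiting and a characteristic boundary closure (Theorem \ref{main}). The system need not be diagonal or possess an entropy, and no bound on the numerical solution is assumed. For small compatible $H^2$ data, a small fixed CFL number, and all sufficiently fine meshes, the numerical solution is uniformly Lipschitz, decays exponentially, and converges uniformly in time. The CFL threshold is not explicit, and we do not claim that it reaches the values $0.45$--$0.5$ used in \cite{CHK}.

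As in \cite{KPT}, we estimate the jumps of the solution in $\ell^2$. The dissipation available at this level is degenerate: on some branches of the limiter, the scheme is the undamped central scheme. Two new estimates overcome this. The first (Proposition \ref{interp}) shows that the limiter controls the parasitic waves of the central scheme, which travel backward and would gain energy from the Lyapunov weights. The second (Proposition \ref{local}) bounds the energy produced when the limiter switches between Runge-Kutta stages. We combine them with the damping of the third-order Runge-Kutta method, known for linear problems from \cite{Tadmor}. The outcome is an $H^1$ error estimate that is exactly strong enough to propagate the Lipschitz bound.

The continuous problem is described in \S\ref{sec2}. The scheme and the main theorem are in \S\ref{sec3}. In \S\ref{sec4}, we treat random data, the boundary closure of \cite{CHK} for linear $2\times2$ systems, and the sharpness of the rate. The Saint-Venant system is discussed in \S\ref{sec5}, and \S\ref{sec6} concludes. Two proofs are given in the appendices.

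\section{An Overview of the Stabilization Problem}\label{sec2}
We consider
\begin{equation}\label{pde}
v_t+f(v)_x=0,\quad x\in[0,1],\ t>0,\qquad v(0,\cdot)=v_0,
\end{equation}
where $v\in\mathbb R^p$ and $f$ is smooth near $0$. We assume that the eigenvalues of $f'(0)$ satisfy
$$\Lambda_p<\dots<\Lambda_{m+1}<0<\Lambda_m<\dots<\Lambda_1,\qquad 0\le m\le p.$$
After a linear change of variables, $f'(0)$ is diagonal. Near $0$ we then have $f'=R\Lambda L$ with smooth matrices $\Lambda={\rm diag}(\Lambda_i)$ and $L=R^{-1}$, where $R(0)=I$. For a linear flux we take $R\equiv I$.

For a vector function $w$ on $[0,1]$ or on a grid, we set
$$w\In=\big(w^{(1)}(0),\dots,w^{(m)}(0),w^{(m+1)}(1),\dots,w^{(p)}(1)\big)^\top,$$
and we define $w\Out$ by exchanging the endpoints. The boundary condition is
\begin{equation}\label{bc}
v\In=G(v\Out),\qquad G(0)=0,\quad K:=G'(0),
\end{equation}
with a smooth $G$. We assume throughout that
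\begin{equation}\label{rho}
\rho_2(K):=\inf\big\{\|PKP^{-1}\|_2:\ P\text{ diagonal and positive definite}\big\}<1.
\end{equation}
Let $\cT={\rm diag}(1/|\Lambda_i(0)|)$ be the matrix of travel times. The Lyapunov rate of the linearized problem is
$$\nu_*:=\sup\big\{\nu>0:\ \rho_2\big(e^{\nu\cT/2}K\big)<1\big\}\in(0,\infty].$$

The characteristic slopes $\varphi=L(v)v_x$ satisfy
\begin{equation}\label{phi}
\varphi_t+\Lambda(v)\varphi_x=\Gamma(v,\varphi),\qquad
\Gamma(u,q):=-L\,(R\Lambda)'[Rq]\,q-L'[R\Lambda q]\,Rq,
\end{equation}
where the matrices are evaluated at $u$ and the brackets contain the direction of differentiation.

By \eqref{bc}, the vector $y=v\Out$ determines both boundary states, $v(t,0)=B_0(y)$ and $v(t,1)=B_1(y)$. The chain rule gives $(Lv_t)\Out=\Pi\Out(y)\dot y$ and $(Lv_t)\In=\Pi\In(y)\dot y$, with smooth matrices satisfying $\Pi\Out(0)=I$ and $\Pi\In(0)=K$. Let $\Lambda\Out(y)$ and $\Lambda\In(y)$ be the diagonal matrices of the speeds at the outflow and inflow ends. Since $Lv_t=-\Lambda\varphi$, we have
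\begin{equation}\label{char}
\dot y=-\Pi\Out^{-1}\Lambda\Out\varphi\Out,\qquad \varphi\In=\cK(y)\varphi\Out,\qquad \cK:=\Lambda\In^{-1}\Pi\In\Pi\Out^{-1}\Lambda\Out.
\end{equation}
In particular, $\cK(0)=\Lambda(0)^{-1}K\Lambda(0)$. We call $v_0\in H^2$ \emph{compatible} if it satisfies \eqref{bc} and the second relation in \eqref{char}.

We use the following consequence of the main theorem of \cite{CBN}. Under \eqref{rho}, every compatible $v_0$ with sufficiently small $H^2$-norm generates a solution $v\in C([0,\infty);H^2)$ of \eqref{pde}--\eqref{bc}, and
\begin{equation}\label{cbn}
a:=\sup_{t\ge0}\|v(t)\|_{H^2}\le C\|v_0\|_{H^2}.
\end{equation}

\section{The Discretization Scheme}\label{sec3}
Let $h=1/M$, $x_j=jh$, $\dt=\lambda h$, and $t^n=n\dt$. The unknown is $U=(\bar u_1,\dots,\bar u_M,y)$, where $\bar u_j$ is the average over $(x_{j-1},x_j)$ and $y$ approximates $v\Out$. With the ghost values $\bar u_0=2B_0(y)-\bar u_1$ and $\bar u_{M+1}=2B_1(y)-\bar u_M$, we define
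$$u_j=\frac{\bar u_j+\bar u_{j+1}}2,\qquad q_j=L(u_j)\frac{\bar u_{j+1}-\bar u_j}h,\qquad j=0,\dots,M.$$
As in \cite{Harten}, the limiter acts on the components of $q$. For $j=1,\dots,M$, the piecewise linear reconstruction is given by
$$s_j={\rm minmod}(q_{j-1},q_j),\qquad u_j^-=\bar u_j+\frac h2R(\bar u_j)s_j,\qquad u_{j-1}^+=\bar u_j-\frac h2R(\bar u_j)s_j,$$
where the minmod of two numbers is the median of these numbers and $0$. We set $u_0^-=B_0(y)$ and $u_M^+=B_1(y)$. The CU fluxes \cite{KNP} are
\begin{equation}\label{flux}
\cF_j=\frac{a_j^+f(u_j^-)-a_j^-f(u_j^+)+a_j^+a_j^-(u_j^+-u_j^-)}{a_j^+-a_j^-},\qquad j=0,\dots,M,
\end{equation}
with $a_j^+=\max\{\Lambda_1(u_j^-),\Lambda_1(u_j^+),0\}$ and $a_j^-=\min\{\Lambda_p(u_j^-),\Lambda_p(u_j^+),0\}$. The outflow values obey the characteristic relation \eqref{char}, as in the classical boundary treatment of \cite{Thompson}:
\begin{equation}\label{semi}
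\frac{d\bar u_j}{dt}=-\frac{\cF_j-\cF_{j-1}}h,\qquad \frac{dy}{dt}=-\Pi\Out(y)^{-1}\Lambda\Out(y)\,q\Out.
\end{equation}
We integrate \eqref{semi} by the third-order strong stability preserving Runge-Kutta method \cite{SO}:
\begin{equation}\label{rk}
U\s1=U^n,\quad U\s2=U^n+F\s1,\quad U\s3=U^n+\frac{F\s1+F\s2}4,\quad U^{n+1}=U^n+\sum_{k=1}^3\omega_kF\s k.
\end{equation}
Here $\omega=(\frac16,\frac16,\frac23)$, and $F\s k$ is $\dt$ times the right-hand side of \eqref{semi} at $U\s k$. The initial state consists of the cell averages of $v_0$ and $y^0=(v_0)\Out$.

We write $\nabla w_j=w_j-w_{j-1}$ and $w_\pm=\max\{\pm w,0\}$. The norm $\|w\|^2=\sum_j|w_j|^2$ carries \emph{no} factor $h$. Formulas for grid functions are understood componentwise. Constants $C$, and those implied by $O(\cdot)$, depend only on $f$, $G$, and the rate $\nu$ fixed below.

The action of the limiter is described by
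$$z_j=\nabla q_j=d_j-b_j,\qquad d_j=q_j-s_j,\qquad b_j=q_{j-1}-s_j,\qquad j=1,\dots,M,$$
and we put $d_0=b_{M+1}=0$. The definition of minmod gives
\begin{equation}\label{sign}
d_jb_j\le0,\qquad d_jb_{j+1}\ge0,\qquad |d_j|+|b_j|=|z_j|,\qquad |q_j|-|q_{j-1}|=|d_j|-|b_j|.
\end{equation}
Let $d_j'=d_j-d_{j-1}$ and $b_j'=b_{j+1}-b_j$ for $1\le j\le M$, and let $d_j'=b_j'=0$ for $j=0,M+1$.

With $a^+=\max\{\Lambda_1(u),0\}$ and $a^-=\min\{\Lambda_p(u),0\}$, define the diagonal matrices
$$\alpha(u)=\frac{a^+(\Lambda-a^-)}{a^+-a^-},\qquad \beta(u)=\frac{-a^-(a^+-\Lambda)}{a^+-a^-}.$$
Near $u=0$, each characteristic field is of one of three types:
\begin{equation}\label{types}
\text{(I) }\alpha,\beta\ge C^{-1};\qquad \text{(II) }\beta\equiv0,\ \alpha=\Lambda>0;\qquad \text{(III) }\alpha\equiv0,\ \beta=-\Lambda>0.
\end{equation}
The reflection $j\mapsto M-j$ exchanges $d$ with $b$ and type (II) with type (III).

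During the step from $t^n$ to $t^{n+1}$, the coefficients $\Lambda_j,\alpha_j,\beta_j$ are evaluated at $u_j^n$. Let $\theta_0=\theta_M=\frac12$, and $\theta_j=1$ otherwise. We introduce the limiter term
$$N_j=\frac\lambda{2\theta_j}\big[\alpha_j(d'_{j+1}-d'_j)+\beta_j(b'_{j+1}-b'_j)\big],\qquad j=0,\dots,M,$$
and the central difference operator
$$(\cA_yw)_j=\frac{w_{j+1}-w_{j-1}}2\ \ (0<j<M),\qquad(\cA_yw)_0=w_0+w_1-2g_0,\qquad(\cA_yw)_M=2g_M-w_M-w_{M-1},$$
where $g\Out=w\Out$ and $g\In=\cK(y)w\Out$. We write $\cA$ for $\cA_y$ with $y=0$. Finally, we define $X\s1,X\s2,X\s3$ by requiring that the slopes of the stages and of $U^{n+1}$ satisfy \eqref{rk} with $(q,X)$ in place of $(U,F)$.

\begin{prop}\label{slope}
Let $\lambda\le1$, let $\delta$ and $h$ be small, and assume that
\begin{equation}\label{small}
\max_j\big(|u_j^n|+|q_j^n|\big)\le\delta.
\end{equation}
Then the stages and $U^{n+1}$ are well defined and satisfy \eqref{small} with $C\delta$ in place of $\delta$. Moreover,
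\begin{equation}\label{qeq}
X\s k=-\lambda\Lambda\cA_{y^n}q\s k+N\s k+\dt\,\Gamma(u^n,q\s k)+\varrho\s k,
\end{equation}
where $\|\varrho\s k\|\le Ch\delta\sum_{l=1}^3\big(\|z\s l\|+h\|q\s l\|+\max_j|q_j\s l|\big)$.
\end{prop}
The proof is a Taylor expansion and is given in Appendix \ref{appa}.

Next, we compare $q$ with the slopes of an exact solution $v$, averaged in time. Let $\chi$ be a smooth probability density supported in $(0,1)$, and set
$$\tp(t,x)=\int\varphi(t+\sqrt h\,s,x)\chi(s)\,ds,\qquad \tp_j^{\,n}=\tp(t^n,x_j),\qquad \psi=\tp^{\,n+1}-\tp^{\,n}.$$
Let $\varphi\s1=\tp^{\,n}$, $\varphi\s2=\tp^{\,n}+\psi$, and $\varphi\s3=\tp^{\,n}+\psi/2$. Then
$$E^n=q^n-\tp^{\,n},\qquad E\s k=q\s k-\varphi\s k,\qquad Z\s k=X\s k-\psi$$
satisfy \eqref{rk} with $(E,Z)$ in place of $(U,F)$. We put $\cE=\sum_k\|E\s k\|$.

\begin{prop}\label{error}
Under the assumptions of Proposition \ref{slope}, let $a=\sup_t\|v(t)\|_{H^2}\le\delta$. Then
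\begin{gather}
\max_j|\varphi_j\s k|\le Ca,\qquad \|\nabla\varphi\s k\|+\|\psi\|\le C\sqrt h\,a,\qquad \|\tp^{\,n}-\varphi(t^n,x_\cdot)\|\le Ca,\label{ref}\\
\max_j|u_j^n-v(t^n,x_j)|\le C\sqrt h\,(\|E^n\|+a),\label{poinc}\\
Z\s k=-\lambda\Lambda\cA E\s k+N\s k+r\s k+\hat r\s k,\label{eeq}
\end{gather}
where $\hat r\s k$ is supported at $j=0,M$, and
\begin{equation}\label{res}
\|r\s k\|\le Ch(\delta\cE+a),\qquad \|\hat r\s k\|\le C\delta|E\Out\s k|+C\sqrt h\,(\delta\cE+a).
\end{equation}
\end{prop}
\begin{proof}
The functions $\varphi,\varphi_x,\varphi_t$ are $O(a)$ in $L^2(0,1)$, uniformly in time. By \eqref{phi},
$$\varphi_x=\big[\Lambda(v)^{-1}\Gamma+(\Lambda(v)^{-1})_t\,\varphi\big]-\big[\Lambda(v)^{-1}\varphi\big]_t,$$
and both brackets are $O(a)$ in $H^1$. Each time derivative falling on $\chi$ costs a factor $h^{-1/2}$. Thus, if $\partial$ denotes $\partial_t$ or $\partial_x$, we have in $L^2(0,1)$
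$$\tp-\varphi=O(\sqrt h\,a),\qquad\partial\tp=O(a),\qquad\partial^2\tp=O(a/\sqrt h),\qquad\partial_t\partial^2\tp=O(a/h).$$
Since $v$ is Lipschitz, averaging \eqref{phi} shows that $\tp_t+\Lambda(v)\tp_x-\Gamma(v,\tp)$ is $O(\sqrt h\,a)$ in $L^2$. Its $x$-derivative is $O(a/\sqrt h)$ in $L^2$. We now use Taylor's formula and the sampling inequalities
$$\|w(x_\cdot)\|^2\le C\big(h^{-1}\|w\|_{L^2}^2+h\|w_x\|^2_{L^2}\big),\qquad \|\nabla w(x_\cdot)\|^2\le h\|w_x\|_{L^2}^2.$$
They give \eqref{ref} and, on the interior nodes,
\begin{equation}\label{trunc}
\big\|\psi+\lambda\Lambda(v(t^n))\cA\varphi\s k-\dt\,\Gamma(v(t^n),\varphi\s k)\big\|\le Cha.
\end{equation}
Averaging \eqref{char} gives $\varphi\In\s k-\cK(v\Out(t^n))\varphi\Out\s k=O(\sqrt h\,a)$.

Let $e_j=u_j^n-v(t^n,x_j)$. Comparing $\nabla u_j=\frac h2(R(u_j)q_j+R(u_{j-1})q_{j-1})$ with $v_x=R(v)\varphi$, we obtain
$$\sum_j|\nabla e_j|\le C\sqrt h\,(\|E^n\|+a)+C\delta\max_j|e_j|.$$
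The boundary conditions give $e\In=Ke\Out+O(\delta|e\Out|)$, and $I-K$ is invertible by \eqref{rho}. Hence $|e\Out|\le C|e\Out-e\In|\le C\sum_j|\nabla e_j|$, and \eqref{poinc} follows.

To obtain \eqref{eeq}, subtract $\psi$ from \eqref{qeq}. We have $\|\varrho\s k\|\le Ch\delta(\cE+a)$. Replacing $q\s k$ by $\varphi\s k$ in $\Gamma$ costs $Ch\delta\cE$. Replacing $v(t^n)$ by $u^n$ in \eqref{trunc} costs $C\sqrt h\,a\max|e_j|\le Ch(\delta\cE+a)$. This bounds the interior residual. At $j=0,M$, we write
$$\cA_{y^n}q\s k=\cA E\s k+(\cA_{y^n}-\cA)E\s k+\cA_{y^n}\varphi\s k.$$
The second term is $O(\delta|E\Out\s k|)$ and the third is $O(\sqrt h\,a+a|e\Out|)$. Together with $\|\psi\|\le C\sqrt h\,a$, this proves \eqref{res}.
\end{proof}

We now construct the Lyapunov function. Fix $0<\nu<\nu'<\nu_*$ and a positive diagonal matrix $P$ with
\begin{equation}\label{P}
\|Pe^{\nu'\cT/2}KP^{-1}\|_2<1.
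\end{equation}
For small $\eta,\kappa>0$, let
$$\gamma_j=\nu'h+\kappa\big[(1+\eta^2)^{-j}+(1+\eta^2)^{j-M}\big],\qquad\bar\gamma=\max_j\gamma_j,\qquad\|w\|_\gamma^2=\sum_j\gamma_j|w_j|^2.$$
Then $|\nabla\gamma_j|\le\eta^2\min\{\gamma_{j-1},\gamma_j\}$ and $\sum_{j=1}^M\gamma_j=\nu'+O(\kappa\eta^{-2})$. We define
\begin{equation}\label{W}
W_j^{(i)}=P_{ii}^2|\Lambda_i(0)|\exp\Big(\frac1{|\Lambda_i(0)|}\sum_l\gamma_l\Big),
\end{equation}
where the sum runs over $j<l\le M$ if $i\le m$, and over $1\le l\le j$ if $i>m$. For $\kappa=0$ these are the usual exponential weights. The terms with $\kappa$ add damping in the cells next to the boundary. The discrete Lyapunov function is
\begin{equation}\label{L}
\cL^n=h\|q^n\|_W^2,\qquad\|w\|_W^2=\langle w,w\rangle,\qquad\langle w,\tilde w\rangle=\sum_{i=1}^p\sum_{j=0}^M\theta_jW_j^{(i)}w_j^{(i)}\tilde w_j^{(i)}.
\end{equation}

For a field of type (II), the scheme damps $d$ but not $b$. The next estimate shows that this suffices to control the whole difference $z=d-b$.

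\begin{prop}\label{interp}
Let $q$ and $\varphi$ be any scalar grid functions, and let $E=q-\varphi$. Then
$$\|z\|_\gamma^2\le C\eta^2\|E\|_\gamma^2+C\eta^{-6}\Omega^2,\qquad\Omega^2:=\bar\gamma\big(\|d'\|^2+d_M^2+\|\nabla\varphi\|^2+E_0^2+E_M^2\big).$$
The same estimate holds with $\|b'\|^2+b_1^2$ in place of $\|d'\|^2+d_M^2$.
\end{prop}
\begin{proof}
By \eqref{sign}, $d_j^2\le d_jz_j=d_j\nabla E_j+d_j\nabla\varphi_j$. Summation by parts gives
$$\|d\|_\gamma^2\le\Omega^2+\Omega\|d\|_\gamma+C(\Omega+\eta^2\|d\|_\gamma)\|E\|_\gamma.$$
Consequently, $\varpi_j:=|d_j|+|\nabla\varphi_j|$ satisfies $\|\varpi\|_\gamma\le C(\eta^2\|E\|_\gamma+\eta^{-2}\Omega)$.

Now let $e_j=|q_j|-|\varphi_j|$, so that $|e_j|\le|E_j|$. The last identity in \eqref{sign} implies
$$(\nabla e_j)_+\le\varpi_j,\qquad|b_j|\le\varpi_j+(\nabla e_j)_-.$$
Since $\big|x|x|-x'|x'|\big|\ge\frac12(x-x')^2$, we have
$$\tfrac12(\nabla e_j)_-^2\le2\varpi_j(|e_j|+|e_{j-1}|)-\nabla(e|e|)_j.$$
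Multiplying by $\gamma_j$ and summing by parts, we obtain
$$\|(\nabla e)_-\|_\gamma^2\le C\big(\|\varpi\|_\gamma\|E\|_\gamma+\eta^2\|E\|_\gamma^2+\Omega^2\big).$$
The first claim follows from $|z_j|=|d_j|+|b_j|$, and the second by reflection.
\end{proof}

From now on, the parameters are chosen in the order
\begin{equation}\label{order}
1\gg\eta\gg\kappa\gg\lambda\gg\delta,\,h.
\end{equation}
This means that each of them may be any positive number below a threshold determined by the preceding ones. No relation between $\delta$ and $h$ is imposed. Constants $C_*$ may depend on $\eta,\kappa,\lambda$ as well, but not on $\delta$, $h$, or $n$. Note that $C^{-1}\le W_j^{(i)}\le C$.

\begin{prop}\label{step}
Assume \eqref{small}, \eqref{order}, and $a\le\delta$. Then
\begin{equation}\label{onestep}
\|E^{n+1}\|_W^2\le(1-\nu\dt)\|E^n\|_W^2+C_*ha^2.
\end{equation}
\end{prop}
\begin{proof}
Let
$$\bar Z=\tfrac12(Z\s1+Z\s2),\qquad Y=Z\s3-\bar Z,\qquad V=Z\s2-Z\s1=X\s2-X\s1.$$
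Expanding the squares in \eqref{rk} gives the identity
\begin{equation}\label{energy}
\|E^{n+1}\|_W^2-\|E^n\|_W^2=2\sum_k\omega_k\langle E\s k,Z\s k\rangle+Q,\qquad Q=\tfrac23\langle\bar Z,Y\rangle+\tfrac49\|Y\|_W^2+\tfrac1{12}\|V\|_W^2.
\end{equation}
We shall use four nonnegative quantities:
\begin{gather*}
\cG=\sum_k\omega_k\langle\gamma E\s k,E\s k\rangle,\qquad\cB=\sum_k\omega_k\big(|E_0\s k|^2+|E_M\s k|^2\big),\qquad\cV=\|V\|_W^2,\\
\begin{aligned}
\cD=\sum_k\omega_k\sum_i\Big\{&\sum_{j=1}^MW_j\alpha_j\big[\tfrac12(d_j')^2+|b_j|(|d_j|+|d_{j-1}|)\big]+\tfrac12W_M\alpha_Md_M^2\\
+&\sum_{j=1}^MW_j\beta_j\big[\tfrac12(b_j')^2+|d_j|(|b_j|+|b_{j+1}|)\big]+\tfrac12W_1\beta_1b_1^2\Big\}.
\end{aligned}
\end{gather*}
The braces are evaluated for field $i$ at stage $k$. We have $h\cE^2\le C\cG$ and, by \eqref{types}, $\|N\s k\|^2\le C\lambda^2\cD$. The differences of $W,\Lambda,\alpha,\beta$ between neighboring nodes are $O(\gamma_j)$.

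\smallskip\noindent\emph{Step 1: negligible terms.}
We call a term negligible if its absolute value is at most
$$o(1)\big[\lambda(\cG+\cB+\cD)+\cV\big]+C_*ha^2,$$
where $o(1)$ can be made arbitrarily small by \eqref{order}. We write $\simeq$ and $\preceq$ for equality and inequality up to such terms. The following terms are negligible, for all stages and with any bounded shifts of the indices.

\smallskip\noindent(a) $\lambda^2\cD$, $\lambda\cV$, $\lambda\sqrt{\cD\cV}$, and $a\sqrt{h\cD}$. This follows from Young's inequality.

\smallskip\noindent(b) $C_*\big(\|r\|^2+\|\hat r\|^2+h^2\|q\|^2\big)$, $\|r\|(\cE+a)$, and $\|\hat r\|\sqrt\cB$. This follows from \eqref{ref}, \eqref{res}, and $h\cE^2\le C\cG$, because $\delta$ and $h$ are chosen last.

\smallskip\noindent(c) $\lambda(\|z\|_\gamma+\|\nabla E\|_\gamma)(\|E\|_\gamma+\|z\|_\gamma)$. By Proposition \ref{interp}, this is at most
$$C\lambda\big[\eta\cG+\eta^{-7}\bar\gamma(\cD+\cB+ha^2)\big].$$

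\noindent(d) $\lambda\|Z\|_\gamma(\|E\|_\gamma+\|Z\|_\gamma)$, and the squares of $\lambda z_j,N_j,Z_j,X_j$ at the nodes within distance $40$ of $j=0$ or $j=M$. Indeed, by \eqref{eeq},
$$|Z_j|\le C\lambda\sum_{|l-j|\le3}(|E_l|+|\nabla\varphi_l|)+|r_j|+|\hat r_j|+C\lambda\sqrt\cB\,\mathbf 1_{j\in\{0,M\}}.$$
Near the ends we have $\gamma_j\ge\kappa/C$, so that $\lambda^2|E_j|^2\le C(\lambda/\kappa)\lambda\cG$. The displayed bound also gives $\|Z\|\le C(\cE+a)$.

\smallskip\noindent\emph{Step 2: the spatial terms.}
At each stage, summation by parts gives
$$-2\langle E,\Lambda\cA E\rangle=\sum_i\Big\{\sum_{j=1}^M\nabla(W\Lambda)_jE_{j-1}E_j+(W\Lambda)_0\big[g_0^2-(E_0-g_0)^2\big]-(W\Lambda)_M\big[g_M^2-(E_M-g_M)^2\big]\Big\},$$
where $g\Out=E\Out$ and $g\In=\cK(0)E\Out$. For $\kappa=\delta=0$, the boundary terms equal
$$\big|Pe^{\nu'\cT/2}K\Lambda(0)E\Out\big|^2-\big|P\Lambda(0)E\Out\big|^2-\big|Pe^{\nu'\cT/2}\Lambda(0)(E\In-\cK(0)E\Out)\big|^2.$$
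By \eqref{P}, this form is negative definite in $(E\In,E\Out)$. It remains uniformly so under \eqref{order}. Furthermore,
$$\nabla(W\Lambda)_j=-\gamma_jW_j(1+O(\delta+\bar\gamma)),\qquad E_{j-1}E_j=E_j^2-E_j\nabla E_j.$$

For the limiter term, summation by parts and (a), (c) give
$$2\langle E,N\rangle\simeq-\lambda\sum_i\sum_{j=1}^MW_jz_j(\alpha_jd_j'+\beta_jb_j').$$
The signs in \eqref{sign} yield the identities
\begin{align*}
z_jd_j'&=\tfrac12(d_j^2-d_{j-1}^2)+\tfrac12(d_j')^2+|b_j|(|d_j|+|d_{j-1}|),\\
z_jb_j'&=\tfrac12(b_j^2-b_{j+1}^2)+\tfrac12(b_j')^2+|d_j|(|b_j|+|b_{j+1}|).
\end{align*}
The first terms on the right telescope, up to errors of type (c). The residuals in \eqref{eeq} are covered by (b). Hence
\begin{equation}\label{space}
2\sum_k\omega_k\langle E\s k,Z\s k\rangle\preceq-\lambda\big(\cG+C^{-1}\cB+\cD\big).
\end{equation}

\noindent\emph{Step 3: the time discretization error.}
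By (d), we may restrict the sums in $Q$ to $20\le j\le M-20$ and discard the end terms when summing by parts. Put $c_j=\lambda\Lambda_j$ and $\sigma=(-\frac12,-\frac12,1)$. Since $E\s2-E\s1=Z\s1$ and $\sum_k\sigma_kE\s k=V/4$, equation \eqref{eeq} gives
$$V=-c\cA Z\s1+N\s2-N\s1+r\s2-r\s1,\qquad Y=-\tfrac14c\cA V+\sum_k\sigma_k(N\s k+r\s k).$$
Thus $\|Y\|^2$ is negligible, and
$$-\tfrac16\langle\bar Z,c\cA V\rangle\simeq-\tfrac16\langle Z\s1,c\cA V\rangle\simeq\tfrac16\langle c\cA Z\s1,V\rangle\simeq-\tfrac16\cV.$$
Therefore,
\begin{equation}\label{Q}
Q\simeq-\tfrac1{12}\cV+T,\qquad T=\tfrac23\sum_k\sigma_k\langle\bar Z,N\s k\rangle.
\end{equation}
We have $\bar Z-X\s k=-\psi+O(|V|+|Y|)$. By (a), we may replace $\bar Z$ by $X\s k$ in $T$. By \eqref{qeq}, (a), and (b), we may then replace $X\s k$ by $-c\cA q\s k$. One more summation by parts gives
\begin{equation}\label{T}
T\simeq\frac{\lambda^2}6\sum_k\sigma_k\sum_{i,j}W_j\Lambda_j\big[(\alpha_jd_j'+\beta_jb_j')(z_{j+1}-z_{j-1})\big]\s k.
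\end{equation}

\noindent\emph{Step 4: switching of the limiter.}
We claim that
\begin{equation}\label{claim}
T\preceq\tfrac34\big(\lambda\cD+\tfrac1{12}\cV\big),
\end{equation}
and we prove this field by field. Since $z_{j+1}-z_{j-1}=d'_{j+1}+d'_j-b'_j-b'_{j-1}$, a field of type (I) contributes $O(\lambda^2\cD)$. By reflection, it remains to consider type (II).

In this case, we discard the products $d'd'$ in \eqref{T}, sum by parts, and discard the products $d_jb_j$ and $d_jb_{j+1}$. All discarded products contribute $O(\lambda^2\cD)$. We are left with
\begin{equation}\label{Phi}
\frac16\sum_jW_jc_j^2\Phi_j,\qquad\Phi_j=\sum_k\sigma_kd_j\s k\big(b_{j-1}\s k+b_{j+2}\s k\big).
\end{equation}
We apply Proposition \ref{local} around each node $j$, with $c=c_j$ and with the least $\mu=\mu_j$ for which \eqref{hyp} holds. By \eqref{qeq} and $|\nabla c_j|\le Ch$,
$$\sum_jc_j^4\mu_j^2\le C(\cV+\lambda\cD)+C_*h^2\sum_k\|q\s k\|^2.$$
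Hence $\sum_jc_j^{17/4}\mu_j^2$ is negligible.

Let $J$ be the set of nodes at which the second alternative of Proposition \ref{local} holds. Up to negligible terms, \eqref{Phi} is at most
$$\frac34\sum_{j\in J}W_j\Big[\frac{c_j}6\big(|d_j\s1b_j\s1|+|d_j\s2b_j\s2|\big)+\frac{c_j^4}{96}\big(b_{j-1}\s1\big)^2\Big].$$
The terms containing $|db|$ occur in $\lambda\cD$, because $\omega_1=\omega_2=\frac16$. If $j-1\in J$, then $|b_{j-1}\s1|\le c_{j-1}^{3/4}\mu_{j-1}$, so the last terms for all such $j$ have a negligible sum. For the remaining $j\in J$, the pairs $\{j-1,j\}$ are disjoint, and \eqref{alt2} gives
$$\frac{c_j^4}{96}\big(b_{j-1}\s1\big)^2\le\frac1{12}(V_{j-1}^2+V_j^2)+Cc_j^{17/4}\mu_j^2.$$
Since $W_j=W_{j-1}(1+O(\bar\gamma))$, this proves \eqref{claim}.

\smallskip\noindent\emph{Step 5: conclusion.}
Combining \eqref{energy}, \eqref{space}, \eqref{Q}, and \eqref{claim}, we find
$$\|E^{n+1}\|_W^2-\|E^n\|_W^2\preceq-\lambda\big(\cG+C^{-1}\cB+\tfrac14\cD\big)-\tfrac1{48}\cV.$$
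Since $\gamma_j\ge\nu'h$, (d) gives $\nu\dt\|E^n\|_W^2\preceq(\nu/\nu')\lambda\cG$. The remaining part $(1-\nu/\nu')\lambda\cG$ and the other negative terms absorb the $o(1)$ terms. This proves \eqref{onestep}.
\end{proof}

\begin{thm}\label{main}
Let $f$ and $G$ be as in \S\ref{sec2}, with $\rho_2(G'(0))<1$, and let $0<\nu<\nu_*$. There are $\eta,\kappa,\lambda_0>0$ such that for each $\lambda\in(0,\lambda_0]$ there are $\varepsilon,h_0,C_*>0$ with the following property. If $h\le h_0$, $\dt=\lambda h$, and $v_0$ is compatible with $\|v_0\|_{H^2}\le\varepsilon$, then the scheme \eqref{flux}--\eqref{rk} is defined for all $n\ge0$, and
\begin{equation}\label{lip}
\max_j\big(|u_j^n|+|q_j^n|\big)\le C_*\|v_0\|_{H^2}.
\end{equation}
The Lyapunov function \eqref{L} satisfies $\cL^{n+1}\le e^{-\nu\dt}\cL^n$, and
\begin{equation}\label{decay}
\max_j|\bar u_j^n|^2+h\sum_{j=0}^M|q_j^n|^2\le C_*e^{-\nu t^n}\|v_0\|_{H^1}^2.
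\end{equation}
Moreover, for all $n\ge0$,
\begin{equation}\label{conv}
\max_j|u_j^n-v(t^n,x_j)|^2+h\sum_{j=0}^M\big|q_j^n-(L(v)v_x)(t^n,x_j)\big|^2\le C_*h\|v_0\|_{H^2}^2.
\end{equation}
\end{thm}
\begin{proof}
Fix the parameters as in Proposition \ref{step}, and let $v$ and $a$ be as in \eqref{cbn}. For every $j$, including $0$ and $M$, the quotient $(\bar u_{j+1}^0-\bar u_j^0)/h$ is a weighted mean of $v_0'$ over the cells adjacent to $x_j$. Hence $\cL^0\le C\|v_0\|_{H^1}^2$ and $\|q^0-\varphi(0,x_\cdot)\|\le C\sqrt h\,a$. By \eqref{ref}, $\|E^0\|_W\le C_0a$ for some $C_0$. We enlarge $C_0$ so that $\nu\lambda C_0^2$ exceeds the constant in \eqref{onestep}.

We show by induction that \eqref{small} and $\|E^n\|_W\le C_0a$ hold for all $n$ if $\varepsilon$ is small. Both hold for $n=0$. If they hold at level $n$, then \eqref{onestep} gives $\|E^{n+1}\|_W\le C_0a$. This norm carries no factor $h$, so
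$$\max_j|q_j^{n+1}|\le\|E^{n+1}\|+Ca\le C(C_0+1)a.$$
By Proposition \ref{slope}, $U^{n+1}$ satisfies \eqref{small} with $C\delta$. Thus \eqref{poinc} applies at level $n+1$ and gives $\max_j|u_j^{n+1}|\le C(C_0+1)a$. For $\varepsilon$ small, independently of $h$ and $n$, we recover \eqref{small}. This completes the induction and proves \eqref{lip}. Estimate \eqref{conv} follows from \eqref{ref} and \eqref{poinc}.

Proposition \ref{step} does not require $v$ and $U$ to have the same initial data. Since \eqref{small} is now known for all $n$, we may apply it again with the solution $v\equiv0$. Then $a=0$ and $E=q$, so $\cL^{n+1}\le(1-\nu\dt)\cL^n$. Together with \eqref{poinc} for $v\equiv0$, this gives \eqref{decay}.
\end{proof}

\begin{rmk}
If $f$ and $G$ are linear, the scheme is homogeneous of degree one, and $v_0$ need not be small.
\end{rmk}
\begin{rmk}
The threshold $\lambda_0$ may decrease as $\nu\uparrow\nu_*$. The proof uses characteristic limiting in an essential way and does not cover componentwise limiting of general conserved variables. We do not claim that the order in \eqref{conv} is optimal.
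\end{rmk}

\section{Extensions of Theorem \ref{main}}\label{sec4}

\subsection{Extension to Random Initial Data}
The constants in Theorem \ref{main} do not depend on $v_0$. Integrating its estimates gives the following result.
\begin{thm}
Let $f,G,\nu,\lambda,h,\varepsilon$ be as in Theorem \ref{main}. Let $v_0(\cdot,\xi)$ be an $H^2$-valued random variable that is almost surely compatible and of norm at most $\varepsilon$. Then $\mathbb E\cL^n\le e^{-\nu t^n}\mathbb E\cL^0$ for all $n$, and \eqref{decay} and \eqref{conv} hold in expectation. The constants do not depend on the law of $\xi$.
\end{thm}
Discrete laws are allowed. The estimates are therefore also uniform over all collocation rules in $\xi$ with positive weights.

\subsection{Extension to Rough Data and Limited Boundary Closures for Linear Systems}
In \cite[Appendices A and B]{CHK}, the outflow value is traced back along a characteristic through the limited reconstruction. This differs from the second equation in \eqref{semi}. We now treat that closure for linear systems.

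Let $f(u)=\Lambda u$ and $G(y)=Ky$, and assume that $p=2$ or $m\in\{0,p\}$. Then \eqref{flux} is the upwind flux in each component. For a component $i\le m$, we allow the slope in the last cell to be \emph{any} number with $|s_M|\le|q_{M-1}|$. It may depend on the stage and on earlier time levels. We set
\begin{equation}\label{closure}
y^{(i)}=u_M^-,\qquad u_0^-=(Ky)^{(i)},\qquad q_0=\frac{\bar u_1-u_0^-}{h/2},\qquad s_j={\rm minmod}(q_{j-1},q_j),\quad1\le j<M.
\end{equation}
The components $i>m$ are treated symmetrically, and only the cell averages are advanced by \eqref{rk}. The closure of \cite{CHK}, with the feedback applied to the reconstructed outflow values, has this form.

\begin{thm}\label{linear}
In this setting, let $\rho_2(K)<1$ and $0<\nu<\nu_*$. There are $\lambda_0,h_0,C>0$ such that for $\lambda\le\lambda_0$, $h\le h_0$, and arbitrary initial cell averages,
$$h\sum_{j=1}^M|\bar u_j^n|^2\le Ce^{-\nu t^n}\,h\sum_{j=1}^M|\bar u_j^0|^2,\qquad n\ge0.$$
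\end{thm}
\begin{proof}
We use the weights \eqref{W} with $\kappa=0$, divided by $\Lambda_i^2$, and give each cell the weight of its upwind interface. In this proof, $\|\bar u\|_W$ denotes the resulting norm. Consider a component $i\le m$ at one stage. Put
$$w_j=hq_j\quad(0\le j<M),\qquad\cS=\sum_{j=1}^{M-1}|\nabla(w|w|)_j|.$$
Then
\begin{equation}\label{S}
\sum_j|\nabla w_j|(|w_j|+|w_{j-1}|)\le2\cS,\qquad\max_jw_j^2\le\cS+h\|w\|^2.
\end{equation}
Summation by parts gives $\|w\|^2\le w_0^2+\|\bar u\|(2\max|w_j|+\|\nabla w\|)$. Hence, for any $\eta>0$ and small $h$,
\begin{equation}\label{w}
\|w\|^2\le\eta^2\|\bar u\|^2+C\eta^{-2}\cS.
\end{equation}

We have the relations
\begin{gather*}
2\bar u_j(u_j^--u_{j-1}^-)=(u_j^-)^2-(u_{j-1}^-)^2+(\bar u_j-u_{j-1}^-)^2-(u_j^--\bar u_j)^2,\\
(\bar u_{j+1}-u_j^-)^2-(u_j^--\bar u_j)^2=w_j(w_j-hs_j)\ge\tfrac12(w_j^2-h^2s_j^2)=\tfrac14\nabla(w^2)_j+\tfrac14|\nabla(w|w|)_j|.
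\end{gather*}
When these are summed, the terms $\frac14\nabla(w^2)_j$ telescope. The two unpaired end terms are $\frac14w_0^2$ and $-\frac14h^2s_M^2\ge-\frac14w_{M-1}^2$, so the end terms have a nonnegative sum. Including the weights, we obtain
$$2\Lambda_i\sum_{j=1}^MW_{j-1}\bar u_j(u_j^--u_{j-1}^-)\ge\Lambda_i\big[W_M(u_M^-)^2-W_0(u_0^-)^2\big]+\nu'h\|\bar u\|_W^2+\frac\cS C-Ch\big(\|w\|\|\bar u\|+\|w\|^2+h\|\bar u\|^2\big).$$
By \eqref{P}, the boundary terms have a nonnegative sum over all components.

Now apply \eqref{energy} to the cell averages. Their increments are $O(\lambda\max|w_j|)$ in every cell. Away from the ends they equal $-\lambda\Lambda_iw_{j-1}+O(\lambda|\nabla w|)$, where $|\nabla w|$ denotes a maximum over nearby nodes and all stages. In these cells the values of $w$ at different stages differ by $O(\lambda|\nabla w|)$, and therefore $V,Y=O(\lambda|\nabla w|)$. By \eqref{S},
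$$|Q|\le C\lambda^2\sum_k\big(\cS\s k+h\|w\s k\|^2\big).$$
Also, $\|\bar u\s k-\bar u^n\|\le C\lambda\sum_l\|w\s l\|$. We insert \eqref{w}, choose $\eta$ small, and then choose $\lambda$ and $h$ small. Summing over the components gives $\|\bar u^{n+1}\|_W^2\le(1-\nu\dt)\|\bar u^n\|_W^2$.
\end{proof}

\subsection{Sharpness of the Decay Rate}
\begin{prop}\label{sharp}
Let $f$ and $G$ be linear, let $K$ have nonnegative entries, and let $\nu_*<\infty$. Let $\lambda$ be admissible in Theorem \ref{main} for some rate. Then \eqref{decay} cannot hold with $\nu>\nu_*$ and a constant independent of $h$.
\end{prop}
\begin{proof}
For nonnegative matrices, $\rho_2$ equals the spectral radius. For a positive matrix with left and right Perron vectors $l$ and $r$, this is seen by taking $P_{ii}=\sqrt{l_i/r_i}$. The general case follows by monotonicity and continuity of the spectral radius. Hence $e^{\nu_*\cT/2}K\zeta=\zeta$ for some real $\zeta\ne0$. Let $\ell_i(x)$ be the distance from $x$ to the outflow end of field $i$. Then
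$$v^{(i)}(t,x)=\zeta_i\exp\Big(-\frac{\nu_*}2\Big(t+\frac{\ell_i(x)}{|\Lambda_i|}\Big)\Big)$$
solves \eqref{pde}--\eqref{bc}. By \eqref{conv}, estimate \eqref{decay} would pass to this solution as $h\to0$, which is impossible for $\nu>\nu_*$.
\end{proof}

\section{Application to the Saint-Venant System}\label{sec5}
Near a constant subcritical state with depth $H$ and velocity $\bar v$, the Saint-Venant system without source terms has the speeds $\Lambda_{1,2}=\bar v\pm\sqrt{gH}$. After a constant linear change of the deviations of depth and discharge, it has the form \eqref{pde} with $p=2$ and $m=1$. Theorem \ref{main} thus applies to the nonlinear system, and Theorem \ref{linear} to its linearization. For a diagonal and an antidiagonal feedback matrix, respectively,
$$\nu_*=\min_{i=1,2}|\Lambda_i|\ln\frac1{K_{ii}^2},\qquad\qquad\nu_*=\Big(\frac1{\Lambda_1}+\frac1{|\Lambda_2|}\Big)^{-1}\ln\frac1{K_{12}^2K_{21}^2}.$$

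We report no new computations, but these rates can be compared with the linearized experiments of \cite{CHK}, where $H=4$ and $\bar v=5/2$. We take $g=10$, which matches the theoretical values tabulated there.
\begin{itemize}
\item For $K_{11}=K_{22}=0.8$, we get $\nu_*\approx1.707$. The rate measured for the CU scheme on the finest mesh in \cite[Example 7]{CHK} is $1.718$.
\item For $K_{12}=K_{21}=0.6$, we get $\nu_*\approx5.452$. The rate measured for the upwind scheme in \cite[Example 5]{CHK} is $5.460$, whereas the theoretical bound given there is $1.775$.
\end{itemize}
In both cases $\nu_*$ is optimal in the sense of Proposition \ref{sharp}.

\section{Conclusion}\label{sec6}
The condition $\rho_2(G'(0))<1$, which stabilizes a nonlinear strictly hyperbolic system, also stabilizes its fully discrete CU approximation with characteristic limiting and boundary closure. For small compatible $H^2$ data and a small CFL number, the Lipschitz bound, the decay, and the error estimate hold for all times and uniformly over fine meshes. It remains open whether the result holds at the CFL numbers used in practice, for componentwise or more compressive limiters, and for solutions with shocks.

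\appendix
\section{The Equation for the Characteristic Slopes}\label{appa}
In this appendix, we prove Proposition \ref{slope}. The right-hand side of \eqref{semi} is $O(\max|q_j|)$. Each stage therefore changes $\bar u$ and $y$ by $O(h\delta)$, and $q$ by $O(\delta)$. This proves the first assertion.

Let $\zeta_j$ be the maximum of $|z_l|+h|q_l|$ over $|l-j|\le5$ and the three stages. Let $q_{\max}$ be the maximum of $|q_l|$ over all nodes and stages. We prove \eqref{qeq} with a remainder $O(h\delta\zeta_j)$ for $2\le j\le M-2$, and $O(h\delta q_{\max})$ at the other four nodes. Replacing the coefficients of a stage by those at level $n$ produces remainders of these sizes. We may thus compute at a fixed stage with its own coefficients.

Since $\bar u_j=u_j-\frac h2R(u_j)q_j$ and $\bar u_{j+1}=u_j+\frac h2R(u_j)q_j$, we have for $0<j<M$
$$u_j^-=\tilde u_j-\tfrac h2R(u_j)d_j+O(h^2\delta\zeta_j),\qquad u_j^+=\tilde u_j+\tfrac h2R(u_j)b_{j+1}+O(h^2\delta\zeta_j).$$
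The quadratic correction is the same on both sides: $\tilde u_j=u_j-\frac{h^2}4R'(u_j)[R(u_j)q_j]q_j$. The local speeds differ from $a^\pm(u_j)$ by $O(h\delta)$. In $\cF_j-f(\tilde u_j)$, they multiply only quantities of size $O(h\zeta_j)$. Hence
\begin{equation}\label{fluxexp}
\cF_j=f(u_j)+h^2\Theta(u_j,q_j)-\tfrac h2R(u_j)(\alpha_jd_j+\beta_jb_{j+1})+O(h^2\delta\zeta_j),
\end{equation}
where $\Theta$ is smooth and quadratic in $q$. In particular, $\nabla\Theta_j=O(\delta\zeta_j)$. At $j=0,M$, formula \eqref{fluxexp} holds with the remainder $O(h^2\delta q_{\max})$, because $d_0=b_{M+1}=0$.

Let $w_j=R(u_j)q_j$ and $H_j=(R\Lambda)(u_j)q_j$. From $\nabla u_j=\frac h2(w_j+w_{j-1})$ and the trapezoidal rule,
$$f(u_j)-f(u_{j-1})=\tfrac h2(H_j+H_{j-1})+O(h^2\delta\zeta_j).$$
Let a dot denote the derivative along \eqref{semi}. For $2\le j\le M-2$, we obtain $\dot u_j=-H_j+O(\zeta_j)$ and
\begin{align*}
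\dt\,\dot w_j&=-\frac\lambda h(\cF_{j+1}-2\cF_j+\cF_{j-1})=-\frac\lambda2(H_{j+1}-H_{j-1})+R(u_j)N_j+O(h\delta\zeta_j)\\
&=R(u_j)\big[-\lambda\Lambda_j(\cA q)_j+N_j\big]-\dt\,(R\Lambda)'(u_j)[w_j]q_j+O(h\delta\zeta_j).
\end{align*}
Both $u_j$ and $w_j$ are linear in $U$, so they satisfy \eqref{rk} exactly. Their increments are $O(h|q_j|+h\zeta_j)$ and $O(\zeta_j)$, respectively. The second-order terms in the expansion of $q_j=L(u_j)w_j$ are therefore $O(h\delta\zeta_j)$. Thus
$$X_j=L(u_j)\,\dt\,\dot w_j+\dt\,L'(u_j)[\dot u_j]w_j+O(h\delta\zeta_j),$$
which is \eqref{qeq} with $\Gamma$ from \eqref{phi}. At $j=1$ and $j=M-1$, the same calculation applies with the remainder $O(h\delta q_{\max})$.

At $j=0$, we have $w_0=2(\bar u_1-u_0)/h$. The equation for $y$ and the definition of $\cK$ give $L(u_0)\dot u_0=-\Lambda(u_0)g_0$, where $g\Out=q\Out$ and $g\In=\cK(y)q\Out$. By \eqref{fluxexp},
$$L(u_0)\dot{\bar u}_1=-\tfrac12\Lambda(u_0)(q_0+q_1)+\tfrac12(\alpha_0d_1'+\beta_0b_1')+O(h\delta q_{\max}).$$
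The nonlinearity of $B_0$, the variation of $L(u_0)$, and the term $\dt\,\Gamma$ each contribute $O(h\delta q_{\max})$. Hence
$$X_0=-\lambda\Lambda(u_0)(q_0+q_1-2g_0)+N_0+O(h\delta q_{\max}),$$
as required. The node $j=M$ is symmetric.\qed

\section{The Energy Produced by a Switch of the Limiter}\label{appb}
In this appendix, $q\s k_l$ are real numbers given for $|l|\le12$ and $k=1,2,3$. They are related by
$$q\s2=q\s1+X\s1,\qquad q\s3=q\s1+\tfrac14(X\s1+X\s2).$$
We put $V=X\s2-X\s1$, so that $q\s3=\frac12(q\s1+q\s2)+\frac14V$. The quantities $z,d,b$ are defined as in \S\ref{sec3}, and $\Phi=\Phi_0$ is given by \eqref{Phi}. All constants are absolute.

\begin{prop}\label{local}
Let $c>0$ be sufficiently small and $\mu\ge0$. Assume that, for $|l|\le10$,
\begin{equation}\label{hyp}
\begin{gathered}
\big|X_l\s k+\tfrac c2(z_l\s k+z_{l+1}\s k)\big|\le c^{5/2}\mu\quad(k=1,2),\qquad|V_l|\le c^2\mu,\\
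|\nabla d_l\s k|\le c^{3/2}\mu,\qquad|d_l\s k|\big(|b_l\s k|+|b_{l+1}\s k|\big)\le c^3\mu^2\quad(k=1,2,3).
\end{gathered}
\end{equation}
Then either $\Phi\le Cc^{9/4}\mu^2$, or the following three inequalities hold:
\begin{gather}
c\,\Phi\le\frac34\Big(|d_0\s1b_0\s1|+|d_0\s2b_0\s2|+\frac{c^3}{16}\big(b_{-1}\s1\big)^2\Big)+Cc^{13/4}\mu^2,\label{alt1}\\
c^4\big(b_{-1}\s1\big)^2\le8(V_{-1}^2+V_0^2)+Cc^{17/4}\mu^2,\qquad|b_0\s1|\le c^{3/4}\mu.\label{alt2}
\end{gather}
\end{prop}
\begin{proof}
By homogeneity we take $\mu=1$; the case $\mu=0$ follows by letting $\mu\downarrow0$. Quantities without a superscript refer to the first stage. We use \eqref{sign} and the fact that $d_l$ and $b_{l+1}$ lie between $0$ and $q_l$.

\smallskip\noindent\emph{Step 1: we may assume that all $d_l\s k=O(c^{3/2})$.}
Suppose that $|d_0\s k|>20c^{3/2}$ for some $k$. Then the $d_l\s k$ with $|l|\le10$ are nonzero and have one sign. Hence $b_l\s k=0$ for $|l|\le9$, and $\nabla z\s k=O(c^{3/2})$ for $|l|\le8$.

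It follows that $\nabla X\s1=O(c^2)$ for $|l|\le6$. For $k=1,2$, this is immediate from \eqref{hyp}. For $k=3$, we use $\frac12(q\s1+q\s2)=q\s3-\frac14V$ and average the first condition in \eqref{hyp}. Consequently, $\nabla z$ and $\nabla b$ are $O(c^{3/2})$ for $|l|\le5$ at every stage.

A stage with $|d_0|>20c^{3/2}$ contributes nothing to $\Phi$. Any other stage contributes at most $2|d_0b_0|+Cc^3\le Cc^3$. So the first alternative holds. We may therefore assume that $|d_l\s k|\le30c^{3/2}$ for all $k$ and $|l|\le10$.

\smallskip\noindent\emph{Step 2: we may assume that $\pi:=|b_0|+|b_1|\le c^{3/4}$.}
Let $S_l=b_l+b_{l+1}$. By \eqref{hyp} and Step 1,
\begin{equation}\label{XV}
X_l=\frac c2S_l+O(c^{5/2}),\qquad V_l=-\frac c2(X_{l+1}-X_{l-1})+O(c^{5/2})=\frac{c^2}4(S_{l-1}-S_{l+1})+O(c^{5/2}).
\end{equation}
Hence $|S_{l+1}-S_{l-1}|\le C$. If $b_lb_{l+1}<0$, then $q_{l-1}q_l<0$, so $d_l=q_l$ and $|b_{l+1}|\le|d_l|$. In all cases, therefore, $|b_l|+|b_{l+1}|\le|S_l|+2|d_l|$. Using even $l$, we find $|b_l|\le C(1+\pi)$ for $|l|\le6$. Since minmod is Lipschitz,
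$$|q_l\s k-q_l|+|b_l\s k-b_l|\le Cc(1+\pi),\qquad|l|\le4.$$
If $\pi>c^{3/4}$, then $|b_0\s k|+|b_1\s k|\ge\pi/2$ for all $k$. In that case $|d_0\s k|\le2c^3/\pi$, and $|\Phi|\le Cc^3(1+\pi)/\pi\le Cc^{9/4}$. We may thus assume that $\pi\le c^{3/4}$, which gives
\begin{equation}\label{Phi2}
\Phi=\vartheta\,(b_{-1}+b_2)+O(c^{5/2}),\qquad\vartheta:=\sum_k\sigma_kd_0\s k=O(c^{3/2}).
\end{equation}

\noindent\emph{Step 3: a sign change of $z_0$ is harmless.}
If $|q_{-2}|\le c^{3/4}$, then $|q_l|\le|q_{l-1}|+|d_l|$ gives $b_{-1},b_2=O(c^{3/4})$, and $\Phi=O(c^{9/4})$. Changing the sign of $q$ if necessary, we may assume that $q_{-2}>c^{3/4}$.

Then $q_{-3}>0$, since otherwise $d_{-2}=q_{-2}$ would contradict Step 1. So $b_{-2}\ge0$ and $A:=b_{-1}\ge0$. From $(q_l)_-\le(q_{l-1})_-+|d_l|$, we get $b_0,b_1,b_2\ge-Cc^{3/2}$. Moreover, $q_{-2}\s k\ge\frac12c^{3/4}$ at every stage. If $q_{-1}\s k<0$, then $|q_{-1}\s kq_{-2}\s k|=|d_{-1}\s kb_{-1}\s k|\le c^3$. Hence
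\begin{equation}\label{neg}
q_{-1}\s k\ge-2c^{9/4},\qquad k=1,2,3.
\end{equation}
For $q_{-1}\ge0$, one has exactly $d_0=(z_0)_+-(q_0)_-$. Therefore,
$$d_0\s k=(z_0\s k)_+-n_k+O(c^{9/4}),\qquad n_k:=(q_0\s k)_-.$$
By \eqref{XV},
\begin{equation}\label{VV}
V_{-1}=\frac{c^2}4(A+b_{-2})+O(c^{5/2}),\qquad V_0=\frac{c^2}4(A-b_2)+O(c^{5/2}).
\end{equation}
Thus $z_0\s3-\frac12(z_0\s1+z_0\s2)=\frac14(V_0-V_{-1})\le Cc^{5/2}$. The positive part is convex and nondecreasing, so $\sum_k\sigma_k(z_0\s k)_+\le Cc^{5/2}$. Now \eqref{Phi2} yields
\begin{equation}\label{Phi3}
\Phi\le\Big(\frac{n_1+n_2}2-n_3\Big)\big(A+(b_2)_+\big)+Cc^{9/4}.
\end{equation}
If $q_0\ge0$, then $n_1=0$, and $n_2\le Cc^{5/2}$ by \eqref{XV}. In this case the first alternative holds.

\smallskip\noindent\emph{Step 4: the case $q_0<0$.}
Now $n_1,b_1,b_2=O(c^{3/2})$, and $b_0=B+O(c^{3/2})$ with $B:=(q_{-1})_+$. The inequalities \eqref{alt2} follow from \eqref{VV} and $\pi\le c^{3/4}$. Put $t=cB/4$ and $\tau=c^2A/16$. By \eqref{XV} and \eqref{VV},
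$$q_0\s2=-n_1+2t+O(c^{5/2}),\qquad q_0\s3=-n_1+t+\tau+O(c^{5/2}).$$
Hence \eqref{Phi3} becomes $\Phi\le A\vartheta'+Cc^{9/4}$, where
$$\vartheta'=\frac{n_1+\tilde n}2-(n_1-t-\tau)_+,\qquad\tilde n=(n_1-2t)_+.$$
We claim that
\begin{equation}\label{elem}
4\tau\vartheta'\le\tfrac34\big(n_1t+2\tilde n\tau+4\tau^2\big).
\end{equation}
If $n_1\ge2t$, then $\vartheta'=\min\{\tilde n+t,\tau\}$ and $n_1t\ge2t^2\ge2t\tau-\frac12\tau^2$. The bracket in \eqref{elem} is then at least $2\tau(\tilde n+t)+\frac72\tau^2\ge\frac{11}2\tau\vartheta'$. If $n_1<2t$, then $\vartheta'\le n_1/2$, and the bracket is at least $\frac12n_1^2+4\tau^2\ge2\sqrt2\,n_1\tau$. Since $\frac34\cdot\frac{11}2>4$ and $\frac34\cdot2\sqrt2>2$, both cases give \eqref{elem}.

Multiplying \eqref{elem} by $4/c$, we obtain
$$cA\vartheta'\le\frac34\Big(n_1B+\frac c2\tilde nA+\frac{c^3}{16}A^2\Big).$$
At every stage, $|d_0\s kb_0\s k|\ge n_k(q_{-1}\s k)_+$. For $k=1$, this gives $n_1B\le|d_0\s1b_0\s1|$. For $k=2$, \eqref{XV} and \eqref{neg} give $q_{-1}\s2\ge\frac c2A-Cc^{9/4}$. Since $n_2=\tilde n+O(c^{5/2})=O(c^{3/2})$, it follows that $\frac c2\tilde nA\le|d_0\s2b_0\s2|+Cc^{7/2}$. This proves \eqref{alt1}.
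\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BH} M.~K. Banda and M. Herty, \emph{Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws}, Math. Control Relat. Fields, 3 (2013), pp.~121--142.
\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{BLY} A. Brunk, M. Luk\'a\v cov\'a-Medvi\v dov\'a, and C. Yu, \emph{Optimal-order error estimates for finite volume schemes for hyperbolic systems of conservation laws}, arXiv:2612.20360.
\bibitem{CMS} C. Canc\`es, H. Mathis, and N. Seguin, \emph{Error estimate for time-explicit finite volume approximation of strong solutions to systems of conservation laws}, SIAM J. Numer. Anal., 54 (2016), pp.~1263--1287.
\bibitem{CHK} S. Chu, M. Herty, and A. Kurganov, \emph{Numerical analysis of stabilisation for random hyperbolic systems of conservation laws}, Internat. J. Control, doi:10.1080/00207179.2025.2594021.
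\bibitem{CBN} J.-M. Coron, G. Bastin, and B. d'Andr\'ea-Novel, \emph{Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems}, SIAM J. Control Optim., 47 (2008), pp.~1460--1498. (Our $\rho_2$ is denoted by $\rho_1$ there.)
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, \emph{Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems}, SIAM J. Math. Anal., 47 (2015), pp.~2220--2240.
\bibitem{Dus} M. Dus, \emph{Exponential stability of a general slope limiter scheme for scalar conservation laws subject to a dissipative boundary condition}, Math. Control Signals Systems, 34 (2022).
\bibitem{GNSV} S. Gerster, F. Nagel, A. Sikstel, and G. Visconti, \emph{Numerical boundary control for semilinear hyperbolic systems}, arXiv:2203.14747.
\bibitem{Harten} A. Harten, \emph{High resolution schemes for hyperbolic conservation laws}, J. Comput. Phys., 49 (1983), pp.~357--393.
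\bibitem{KPT} S. Konyagin, B. Popov, and O. Trifonov, \emph{On convergence of minmod-type schemes}, SIAM J. Numer. Anal., 42 (2005), pp.~1978--1997.
\bibitem{KNP} A. Kurganov, S. Noelle, and G. Petrova, \emph{Semidiscrete central-upwind schemes for hyperbolic conservation laws and Hamilton--Jacobi equations}, SIAM J. Sci. Comput., 23 (2001), pp.~707--740.
\bibitem{Leotta} F. Leotta, \emph{Conditional a priori error estimates of finite volume and Runge-Kutta discontinuous Galerkin methods with abstract limiting for hyperbolic systems of conservation laws in 1D}, arXiv:2506.13221.
\bibitem{PT} B. Popov and O. Trifonov, \emph{Order of convergence of second order schemes based on the minmod limiter}, Math. Comp., 75 (2006), pp.~1735--1753.
\bibitem{SO} C.-W. Shu and S. Osher, \emph{Efficient implementation of essentially non-oscillatory shock-capturing schemes}, J. Comput. Phys., 77 (1988), pp.~439--471.
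\bibitem{Strang} G. Strang, \emph{Accurate partial difference methods. II. Non-linear problems}, Numer. Math., 6 (1964), pp.~37--46.
\bibitem{Tadmor} E. Tadmor, \emph{From semidiscrete to fully discrete: stability of Runge-Kutta schemes by the energy method. II}, in Collected Lectures on the Preservation of Stability under Discretization, SIAM, 2002, pp.~25--49.
\bibitem{Thompson} K.~W. Thompson, \emph{Time dependent boundary conditions for hyperbolic systems}, J. Comput. Phys., 68 (1987), pp.~1--24.
\end{thebibliography}
\end{document}
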